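# Error probability in majority decision functions for large alphabets

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

This paper determines how many features are needed to recognize a character when the features vote. Let the alphabet be $\Theta_1,\dots,\Theta_m$, where $m\ge2$. Let the features $X_1,\dots,X_n$ be independent given the character, and let $f_{ik}$ be the known pdf of $X_k$ under $\Theta_i$. The difference between two characters in the $k$th feature is $\delta_k(i,j)=\frac12\int|f_{ik}-f_{jk}|$. Our only further assumption is that, for some $\delta>0$,

$$\frac1n\sum_{k=1}^n\delta_k(i,j)\ge\delta\qquad\text{for all } i\ne j. \tag{1}$$

For two characters, Chu and Chueh [9] let each feature make its own decision and follow the majority. For $m$ characters, they bound the Bayes error by a sum over pairs. This leaves open how a feature should vote on the whole alphabet, and how much is lost by voting.

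Let each feature cast a *ballot*, which depends only on $X_k$ and on private random choices. The designer may choose a different ballot function for every feature. We consider three classical ways of voting.

(a) *Plurality.* Each ballot names one character, and the character named most often wins.

(b) *Approval.* Each ballot names a set of characters, and the character named most often wins.

(c) *Pairwise majority*, or Condorcet's method. Each ballot ranks the characters. A character wins if, against every rival, it is ranked higher more often than lower.

Let $P_e$ be the largest, over $i$, of the probability under $\Theta_i$ that $\Theta_i$ is not the sole winner. Put

$$A=\delta^{-1}\ln(1+m\delta).$$

Our main result holds for all $m\ge2$, $\delta\le1/8$ and $\varepsilon\le\min(\varepsilon_0,1/m)$, where $\varepsilon_0$ is an absolute constant. With the best ballots and the worst pdfs satisfying (1), the number of features needed for $P_e\le\varepsilon$ is, within absolute constant factors, $R\ln(1/\varepsilon)$, where $R$ is as follows.

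| Decision function | $R$ | Order of $R$ when $m\approx1/\delta$ |
|---|---|---|
| Unrestricted | $\delta^{-2}$ | $\delta^{-2}$ |
| Pairwise majority | $\delta^{-2}$ | $\delta^{-2}$ |
| Approval | $A\,\delta^{-2}$ | $\delta^{-3}$ |
| Plurality | $m\min(m,1/\delta)\,A\,\delta^{-2}$ | $\delta^{-5}$ |

Thus, in the worst case, Condorcet's method is within a constant factor of a decision function that sees all the data, however large the alphabet. The other two methods lose polynomial factors, however the ballots are designed. We also show that pairwise majority with only three grades per ballot loses at most a factor of order $\ln^2(2A)$. With two grades it is approval voting, and loses $A$.

Earlier bounds for several alternatives take the ballots as given. List and Goodin [11] and Aeeneh, Zlatanov and Yu [1] show that plurality succeeds when the true alternative is the most probable vote. Caragiannis, Procaccia and Shah [8] compare the sample sizes of voting rules when rankings follow a prescribed noise model. For ballots chosen in the light of private observations, Barelli, Bhattacharya and Siga [5] characterize when scoring rules can succeed as $n\to\infty$, and Ahn and Oliveros [2] show that approval is at least as good as plurality. Tsitsiklis [15] and Pensia, Jog and Loh [13] restrict the length of the messages but allow any rule for combining them. We know of no earlier determination of the last three lines of the table.

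Section 2 treats a contest between two characters. Section 3 constructs the ballots, Section 4 proves the matching lower bounds, and Section 5 gives applications and examples. The letter $c$ denotes positive absolute constants, not always the same, and $E_i$ denotes expectation under $\Theta_i$.

## A special case

When two characters are compared, each ballot contributes a number $\xi_k\in\{-1,0,1\}$ to the lead $D=\sum_k\xi_k$ of the first character. The $\xi_k$ are independent. We need two estimates, both obtained by standard methods.

**Theorem 1.** If $ED\ge M>0$ and $\sum E\xi_k^2\le Q$, then $P(D\le0)\le\exp(-M^2/4Q)$.

*Proof.* We have $M\le Q$, and $e^z\le1+z+z^2$ for $|z|\le1$. With $\lambda=M/2Q$, it follows that $P(D\le0)\le Ee^{-\lambda D}\le\exp(-\lambda M+\lambda^2Q)$. ∎

From now on, $L=\ln(1/\varepsilon)$ and $\varepsilon_0=e^{-960}$. We make no attempt to optimize constants.

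**Theorem 2.** Let $P(D\le0)\le\varepsilon\le\varepsilon_0$, and let $V$ be the variance of $D$ under $P$.

(a) $ED\ge0$.

(b) Suppose that the $\xi_k$ are also independent under $P'$, that $P'(D\ge0)\le\varepsilon$, and that for some $0<h\le1/4$,

$$|P'(\xi_k=a)-P(\xi_k=a)|\le4h\,P(\xi_k=a)\qquad\text{for all }k,a.$$

Then $V\ge L/(150h^2)$ and $ED\ge\sqrt{LV}/102$.

*Proof.* Suppose that $6\le u\le V/16$. Put $\lambda=\sqrt{u/V}\le1/4$ and $W=e^{\lambda(ED-D)}$. For $|z|\le1$ we have $1+z+z^2/3\le e^z\le1+z+z^2$. Hence $EW\ge e^{u/4}$ and $EW^2\le e^{4u}$.

By the Paley–Zygmund inequality, $W\ge\frac12EW$ with probability at least $\frac14e^{-4u}$. On this event, $\lambda(ED-D)\ge u/4-\ln2\ge u/8$. If its probability exceeds $\varepsilon$, the event meets $\{D>0\}$. Therefore

$$ED\ge\tfrac18\sqrt{uV}\qquad\text{if } 6\le u\le V/16\ \text{ and }\ \tfrac14e^{-4u}>\varepsilon. \tag{2}$$

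If $V\ge96$, then (a) follows with $u=6$. If $V<96$ and $ED<0$, Cantelli's inequality gives $P(D\ge1)\le V/(V+1)<1-\varepsilon$, a contradiction.

For (b), let $1-q_k\ge1/3$ be the probability under $P$ of the likeliest value of $\xi_k$. Then $\operatorname{Var}\xi_k\ge q_k/3$. The chi-square divergence of the law of $\xi_k$ under $P'$ from its law under $P$ is at most

$$16h^2q_k+3(4hq_k)^2\le48h^2q_k.$$

The Kullback–Leibler divergence $K$ of the joint laws is therefore at most $144h^2V$. The Bretagnolle–Huber inequality [6] states that the two error probabilities of any test have sum at least $\frac12e^{-K}$. Hence $144h^2V\ge L-\ln4$, and $V\ge L/(150h^2)\ge L/10$. Now take $u=L/160$ in (2). ∎

## Majority decision functions

We begin with rankings, and omit the subscript $k$ while discussing a single feature. Let $\xi_{ij}$ be $1$, $-1$ or $0$ according as the ballot puts $\Theta_i$ above, below or level with $\Theta_j$.

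It is easy to design a good test for each pair separately, but the verdicts of these tests may form cycles. For some systems of pairwise verdicts, a random ranking cannot reproduce them all with an advantage of order greater than $m^{-1/2}$ (see Alon [3]). The next theorem shows that suitable tests can be made transitive at a cost independent of $m$. Its proof uses a Poisson form of the shared sampling method of Broder [7] and Kleinberg and Tardos [10].

**Theorem 3.** For any pdfs $f_1,\dots,f_m$, there is a ballot which ranks the characters without ties and satisfies

$$E_i\,\xi_{ij}\ge\frac{\delta(i,j)}{2e-1}\qquad\text{for all }i\ne j.$$

For no ballot and no pair can both $E_i\xi_{ij}$ and $E_j\xi_{ji}$ exceed $\delta(i,j)$.

*Proof.* The last assertion follows from $E_i\xi_{ij}+E_j\xi_{ji}=E_i\xi_{ij}-E_j\xi_{ij}\le2\delta(i,j)$.

For the first, we mix two ballots. In analyzing a pair $i,j$, write

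$$d=\delta(i,j),\qquad b=\int\min(f_i,f_j)\operatorname{sgn}(f_i-f_j).$$

The *sincere ballot* ranks the characters in decreasing order of $f_j(X)$, breaking ties at random. Since $f_i=\min(f_i,f_j)+(f_i-f_j)_+$, it gives $E_i\xi_{ij}=b+d$.

The *blind ballot* ignores $X$, and serves to cancel $b$. Let $H_j=\{(x,y):0<y<f_j(x)\}$, a set of measure 1. Take a Poisson process of unit intensity on $\bigcup_jH_j$, and list its points in uniformly random order. Each character $\Theta_j$ selects the first point lying in $H_j$, if there is one. Characters selecting the same point form a group, and a character selecting no point forms a group by itself.

Rank the groups in a new uniformly random order. Within the group of a point $(x,y)$, rank the characters with *smaller* $f_j(x)$ higher, breaking ties at random.

The characters $\Theta_i$ and $\Theta_j$ share a group exactly when the first point in $H_i\cup H_j$ exists and lies in $H_i\cap H_j$. The union has measure $1+d$, and its first point, given that it exists, is uniform on it. Characters in different groups contribute zero on average. The blind ballot therefore gives $E\xi_{ij}=-\gamma(d)\,b$, where

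$$\gamma(d)=\frac{1-e^{-1-d}}{1+d}=\int_0^1e^{-(1+d)t}\,dt.$$

With $\gamma_0=\gamma(0)=1-1/e$, we have

$$0\le\gamma_0-\gamma(d)\le d\int_0^1te^{-t}dt=(1-2/e)\,d. \tag{3}$$

Cast the sincere ballot with probability $\gamma_0/(1+\gamma_0)$, and the blind ballot otherwise. As $|b|\le1$,

$$(1+\gamma_0)E_i\xi_{ij}=\gamma_0d+b\,(\gamma_0-\gamma(d))\ge d/e.$$

Finally, $e(1+\gamma_0)=2e-1$. ∎

**Corollary.** Under (1), pairwise majority can attain $P_e\le m\exp(-n\delta^2/80)$.

*Proof.* Apply Theorem 1 to each rival of the true character, with $M=n\delta/(2e-1)$ and $Q=n$. ∎

For approval and plurality, each character must receive a single score. We obtain the scores from tangents of a convex function, as in the theory of proper scoring rules [14]. To keep their range small, we give the function curvature only near the values that the likelihoods actually take. Put

$$\Lambda=6\ln(1+m\delta)=6\delta A,\qquad\Lambda_1=\min(\Lambda,1).$$

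**Theorem 4.** For any pdfs $f_1,\dots,f_m$ and any $0<\delta\le1$, there are functions $\sigma_j(x)$ with $0\le\sigma_j\le2\Lambda$ and $\sum_j\sigma_j\le2m\Lambda_1$ such that, for all $i\ne j$, the number $B=E_i(\sigma_i-\sigma_j)$ satisfies

$$B\ge\frac{\delta\,(2\delta(i,j)-\delta)}{16},\qquad E_i|\sigma_i-\sigma_j|\le2\delta+\frac{13B}{\delta}. \tag{4}$$

*Proof.* Take the pdfs with respect to the average $\mu$ of the $m$ distributions, so that $\sum_jf_j=m$. Put $w_j=1+f_j$ and $z_j=\ln w_j$, and note that $\int w_j\,d\mu=2$. For each $x$, define

$$U=[0,\infty)\cap\bigcup_j[z_j-\delta,z_j+\delta],\qquad\psi(z)=|U\cap[0,z]|,\qquad\varphi_j=\psi(z_j),$$

where $|\cdot|$ denotes length. The function $\psi$ is nondecreasing and 1-Lipschitz, and

$$|\psi(z)-\varphi_j|\ge\min(|z-z_j|,\delta)\qquad(z\ge0). \tag{5}$$

We first show that $|U|\le\Lambda$. If $m\delta\le1$, this follows from $|U|\le2m\delta$. If $m\delta>1$, fewer than $1/\delta$ of the $f_j(x)$ exceed $m\delta$, and their intervals have total length at most 2. The rest of $U$ lies in $[0,\ln(1+m\delta)+1]$. Thus $|U|\le\ln(1+m\delta)+3\le\Lambda$.

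It follows that $\varphi_j\le\Lambda$. Also $\sum\varphi_j\le\sum z_j\le m\ln2$ by concavity, so $\sum\varphi_j\le m\Lambda_1$. Now set

$$\kappa_j=\int\!\!\int_1^{w_j}\bigl(\varphi_j-\psi(\ln s)\bigr)\,ds\,d\mu,\qquad\sigma_j=\varphi_j-\kappa_j+\Lambda_1.$$

The integrand lies between 0 and $\min(\Lambda,\ln(w_j/s))$, so the inner integral is at most $\Lambda_1f_j$. Hence $0\le\kappa_j\le\Lambda_1$, and the stated bounds on $\sigma_j$ and $\sum\sigma_j$ follow.

Substitution gives $B=\int I\,d\mu$, where

$$I=\int_{w_j}^{w_i}\bigl(\psi(\ln s)-\varphi_j\bigr)\,ds\ge0.$$

Consider an $x$ at which $|w_i-w_j|\ge\delta(w_i+w_j)/4$. On the half of the interval of integration nearer to $w_i$, we have $|\ln s-z_j|\ge\delta/8$. By (5), $I\ge\delta|w_i-w_j|/16$. The remaining $x$ contribute at most $\delta$ to $\int|w_i-w_j|\,d\mu=2\delta(i,j)$. This proves the first inequality in (4).

Next let $\Delta=|\varphi_i-\varphi_j|$, which is at most $|z_i-z_j|$. Suppose that $\Delta\ge\delta$. The part of the interval of integration where $|\ln s-z_i|\le\delta/2$ has length at least $\delta w_i/3$, and there the integrand has absolute value at least $\Delta/2$. Hence $I\ge\delta f_i\Delta/6$ at such $x$, and

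$$E_i\Delta\le\delta+6B/\delta.$$

Since $B=E_i(\varphi_i-\varphi_j)-(\kappa_i-\kappa_j)$, we have $|\kappa_i-\kappa_j|\le E_i\Delta+B$. Thus $E_i|\sigma_i-\sigma_j|\le2E_i\Delta+B$, which gives the second inequality. ∎

**Theorem 5.** Under (1), approval can attain

$$P_e\le m\exp(-cn\delta^2/A),$$

and plurality can attain

$$P_e\le m\exp\Bigl(-\frac{cn\delta^2}{m\min(m,1/\delta)\,A}\Bigr).$$

*Proof.* Apply Theorem 4 to every feature. Fix $i\ne j$, and let $B^*$ be the sum of the $n$ values of $B$. By (1) and (4),

$$B^*\ge n\delta^2/16,\qquad\sum_kE_i|\sigma_{ik}-\sigma_{jk}|\le45B^*/\delta.$$

For approval, each feature draws a threshold uniformly from $[0,2\Lambda]$ and names all characters whose scores exceed it. Theorem 1 applies with $M=B^*/2\Lambda$ and $Q=45M/\delta$. The resulting exponent is $\delta M/180\ge cn\delta^2/A$.

For plurality, put $Z=2m\Lambda_1$. A feature names $\Theta_j$ with probability $\sigma_j/Z$, and divides the remaining probability equally among all characters. Each character is then named with probability at most $2\Lambda/Z+1/m\le4\Lambda/Z$. Theorem 1 applies with $M=n\delta^2/(16Z)$ and $Q=8n\Lambda/Z$, and the exponent is at least $cn\delta^4/(\Lambda Z)$. It remains to note that $\Lambda_1\le6\delta\min(m,1/\delta)$.

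In both cases we sum over $j$. ∎

An approval ballot sorts the characters into two grades. A third grade removes most of the loss, provided that the ballots are counted in pairs.

**Theorem 6.** Under (1), there are ballots which give each character one of the grades $0,1,2$, and for which pairwise majority has

$$P_e\le m\exp\bigl(-cn\delta^2/\ln^2(2A)\bigr).$$

*Proof.* In the notation of Theorem 4, define the levels $v_j(x)=\lfloor8\varphi_j(x)/\delta\rfloor$. They can be written with $J=\lceil\log_2(48A+1)\rceil$ binary digits.

To turn levels into grades, choose a digit position uniformly. For each possible string of higher digits, choose an independent uniform residue modulo 3. The grade of a level is the residue attached to its higher digits plus its digit in the chosen position, reduced modulo 3.

Each grade is uniform. If the chosen position is the highest at which two levels differ, the larger level gets the higher grade with probability $2/3$, and the lower grade otherwise. At higher positions the two grades are equal, and at lower positions they are independent. The expected sign of the difference of grades is therefore $s/3J$, where $s=\operatorname{sgn}(v_i-v_j)$.

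Now follow the proof of Theorem 3. The sincere ballot converts the levels $v_j(X)$. In the blind ballot, each group independently converts the reversed levels $2^J-1-v_j(x)$ at its point, and characters without a point get independent uniform grades. With the same mixture,

$$3J(1+\gamma_0)E_i\xi_{ij}=\gamma_0\int(f_i-f_j)_+\,s+(\gamma_0-\gamma(d))\int\min(f_i,f_j)\,s .$$

Where $f_i>f_j$, we have $s\in\{0,1\}$. If $s=0$ there, then (5) gives $z_i-z_j<\delta/8$, so $f_i-f_j\le\delta w_i/8$. The first integral is thus at least $d-\delta/4$. By (3), the right side is at least $d/e-\gamma_0\delta/4$. Summing over the features, we may apply Theorem 1 with $M=n\delta/(24J)$ and $Q=n$. ∎

## Least favorable features

We now show that Theorem 5 cannot be improved. In this section the features have a common pdf $f_i$ under $\Theta_i$. Fix any approval or plurality ballots with $P_e\le\varepsilon\le\varepsilon_0$. They may differ from feature to feature.

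Let $S_j$ be the number of ballots naming $\Theta_j$. For any pdf $f$, let $\ell_j(f)$ be the expectation of $S_j$ when the features have pdf $f$, and put

$$F(f)=\max_j\ell_j(f).$$

Each $\ell_j$ is a positive linear functional. Hence $F$ is convex, $0\le F\le n$, and $f\ge\theta g$ implies $F(f)\ge\theta F(g)$ for $\theta\ge0$. By Theorem 2(a),

$$F(f_i)=\ell_i(f_i)\qquad\text{for every character }\Theta_i. \tag{6}$$

Characters placed along a line force $F$ to bend, as the next theorem shows.

**Definition 1.** Let $g,g'$ be pdfs, let $r\ge1$ be an integer, and let $0<h\le1/(4r)$. The *segment* $[g,g']$ consists of $2r+1$ characters, indexed by $p=-r,\dots,r$, with pdfs

$$f_p=(1-t_p)g+t_pg',\qquad t_p=\tfrac12+ph.$$

**Theorem 7.** Suppose that the alphabet contains the segment $[g,g']$. Put $s_p=\ell_p(g')-\ell_p(g)$ and $G=s_r-s_{-r}$.

(a) For either kind of ballot,

$$G\ge crL/h^2,\qquad\max\bigl(F(g),F(g')\bigr)\ge F(f_0)+G/8,\qquad F(g)\ge G/4.$$

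(b) For plurality, $s_q-s_p\ge c(q-p)^2L/h^2$ whenever $p<q$.

(c) For plurality, let $\rho$ be a pdf such that $f_p\ge\rho/2$ and $F(f_p)-F(\rho)\ge W\ge0$ for at least $r$ of the indices $p<r$. Then $G\ge cr\sqrt{LW}/h$.

*Proof.* Since $1/4\le t_p\le3/4$, we have $|f_{p+1}-f_p|\le4hf_p$. Theorem 2(b) therefore applies to $S_p-S_{p+1}$. Let $V_p$ be its variance under $f_p$. The functional $\ell_p-\ell_{p+1}$ is at least $c\sqrt{LV_p}$ at $f_p$, and at most 0 at $f_{p+1}$ by (6). Thus

$$s_{p+1}-s_p\ge c\sqrt{LV_p}/h,\qquad V_p\ge cL/h^2. \tag{7}$$

Summing gives the first assertion of (a).

Put $t=t_{-r}=1-t_r\ge1/4$. By (6),

$$F(g)\ge F(f_{-r})-ts_{-r},\qquad F(g')\ge F(f_r)+ts_r.$$

Averaging these and using convexity gives the second assertion. Along the line from $g$ to $g'$, the functional $\ell_{-r}-\ell_r$ has slope $-G$, and it is nonnegative at $f_{-r}$. Its value at $g$ is therefore at least $G/4$. As $\ell_r(g)\ge0$, the third assertion follows.

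Now consider plurality. A ballot cannot name two characters, so $S_p$ and $S_{p+1}$ have nonpositive covariance, and $V_p\ge\operatorname{Var}S_p$.

Suppose that $f_p\ge\theta f$ for some pdf $f$ and some $0<\theta\le1$. Let $\pi$ and $\pi'$ be the probabilities, under $f_p$ and $f$, that a given ballot names character $p$. Then $\pi\ge\theta\pi'$ and $1-\pi\ge\theta(1-\pi')$, whence

$$\theta|\pi-\pi'|\le\min(\pi,1-\pi)\le2\pi(1-\pi).$$

Summing over the ballots, we obtain

$$V_p\ge\tfrac12\theta\,|\ell_p(f_p)-\ell_p(f)|. \tag{8}$$

With $f=\rho$ and $\theta=1/2$, this gives $V_p\ge W/4$ for the indices in (c). Then (7) proves (c).

With $f=g$ and $\theta=1/4$, (8) gives $V_p\ge|s_p|/32$. By (7), the numbers $u_p=s_ph^2/L$ satisfy

$$u_{p+1}-u_p\ge c_0\sqrt{\max(|u_p|,1)}$$

for an absolute constant $0<c_0\le1$. It follows that $\int_{u_p}^{u_{p+1}}|v|^{-1/2}dv\ge c_0/\sqrt2$. The integral of $|v|^{-1/2}$ over any interval of length $w$ is at most $2\sqrt{2w}$. Hence $u_q-u_p\ge c(q-p)^2$, which is (b). ∎

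To accumulate the bending, we arrange segments along the dyadic martingale, the familiar example of the failure of uniform convexity in $L^1$.

**Theorem 8.** For every $m\ge2$ and $0<\delta\le1/8$, there are pdfs $f_1,\dots,f_m$, with all differences at least $\delta$, having the following property. If $n$ independent features have these pdfs and $P_e\le\varepsilon\le\varepsilon_0$, then

(a) $n\ge cL/\delta^2$ for any decision function;

(b) $n\ge cAL/\delta^2$ for approval;

(c) $n\ge c\,m\min(m,1/\delta)\,AL/\delta^2$ for plurality.

*Proof.* Assume first that $m\ge24$. Put

$$h=2\delta,\qquad r=\min\bigl(\lfloor1/(8\delta)\rfloor,\lfloor m/24\rfloor\bigr),\qquad T=\lfloor\log_2(m/(12r))\rfloor\ge1.$$

Considering $m\delta\le1$ and $m\delta>1$ separately, we find that

$$r\ge c\min(m,1/\delta),\qquad rT\ge cA. \tag{9}$$

Let $\rho$ be the uniform pdf on $[1,2)$. For a binary word $u$ of length at most $T$, let $I_u\subset[0,1)$ be the corresponding dyadic interval. Let $g_u$ be the average of $\rho$ and the uniform pdf on $I_u$, so that $g_u=(g_{u0}+g_{u1})/2$. The alphabet consists of

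- the *tree segments* $[g_{u0},g_{u1}]$, for words $u$ of length less than $T$;
- the *radial segments* $[\rho,g_u]$, for words $u$ of length $T$;
- enough *extra characters* to make $m$ in all, with pdfs $\rho\,(1+\chi_j/2)$, where the $\chi_j$ are distinct Rademacher functions on $[1,2)$.

The segments contain fewer than $2^{T+1}\cdot3r\le m/2$ characters. So at least $m/2$ characters are extra.

We check the differences. The three kinds of character give $[0,1)$ the masses $1/2$, between $1/8$ and $3/8$, and $0$ respectively, so characters of different kinds differ by at least $1/8$. Two extra characters differ by $1/4$. Characters on the same segment differ by at least $h/2=\delta$. Characters on different radial segments differ by at least $1/8$, as do those on tree segments with disjoint intervals $I_u$. Finally, let $v$ properly extend $u$. The half of $I_u$ containing $I_v$ has mass $1/2$ on the tree segment of $v$, and at most $3/8$ on that of $u$.

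*Part (a).* For two neighbors on a segment, the Kullback–Leibler divergence of the $n$ features is at most $16h^2n$. The Bretagnolle–Huber inequality gives $16h^2n\ge L-\ln4$.

*Part (b).* Start at the empty word, and pass $T$ times from $u$ to whichever of $u0,u1$ has the larger value of $F$. Let $y_0,\dots,y_T$ be the successive values of $F(g_u)$. By Theorem 7(a), each step gains at least $crL/h^2$. Hence $n\ge y_T\ge crTL/h^2$, and (9) proves (b).

*Part (c).* Put $a=r\sqrt L/h$ and $F_0=F(\rho)$. We claim that

$$F_0\ge ca^2T. \tag{10}$$

Theorem 7(a) and (b), applied to a radial segment, give $F_0\ge ca^2$. We may therefore assume that $T\ge2$.

Follow the same path as in part (b). On each tree segment, convexity implies that $F$ is at least its central value throughout one of the two halves. Theorem 7 thus gives

$$y_{l+1}\ge y_l+c_1a\max\Bigl(a,\sqrt{(y_l-F_0)_+}\Bigr) \tag{11}$$

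for an absolute constant $0<c_1\le1$.

If $F_0>c_1a^2T/16$, then (10) holds. Otherwise, (11) gives $y_l\ge c_1a^2T/2\ge8F_0$ for all $l\ge\lceil T/2\rceil$. By (11) again, $\sqrt{y_l-F_0}$ grows by at least $c_1a/3$ at each of the remaining $\lfloor T/2\rfloor$ steps. So

$$y_T\ge8F_0\qquad\text{and}\qquad y_T\ge(c_1aT/9)^2.$$

Let $u$ be the last word of the path. Every character on the radial segment $[\rho,g_u]$ has pdf $f_p\ge g_u/4$. Hence $F(f_p)-F_0\ge y_T/4-F_0\ge y_T/8$. By Theorem 7(a) and (c),

$$F_0\ge G/4\ge ca\sqrt{y_T}\ge ca^2T.$$

This proves (10).

Each extra character has $\rho/2\le f_j\le3\rho/2$. By (6),

$$\ell_j(\rho)\ge\tfrac23\ell_j(f_j)=\tfrac23F(f_j)\ge F_0/3.$$

A plurality ballot names only one character, so

$$n\ge\sum_j\ell_j(\rho)\ge mF_0/6\ge c\,m\,r^2TL/h^2.$$

Together with (9), this proves (c).

If $m<24$, the three bounds are of the same order. In that case take two neighbors on one radial segment and $m-2$ extra characters, and argue as in part (a). ∎

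The upper bounds show that a constant multiple of $R\ln(m/\varepsilon)$ features suffices, and $\ln(m/\varepsilon)\le2L$ when $\varepsilon\le1/m$. With Theorem 8, this establishes the table in the Introduction.

## Applications and examples

The results have the following uses in design.

(a) *Feature Selection.* The ballot of Theorem 3 depends only on the pdfs of its own feature. Features may therefore be added or removed without redesigning the others. No single feature has to separate all pairs, since only the smallest of the averages in (1) enters the guarantee.

(b) *Deterministic Ballots.* Randomness is needed only when the system is designed. By averaging, the random choices can be fixed so that the sum of the $m$ error probabilities does not increase. This multiplies the bounds of Section 3 by at most $m$, and leaves the table unchanged.

(c) *Juries.* With equally likely characters, the average error lies between $P_e/m$ and $P_e$. The table therefore also holds for the average error when $\varepsilon\le\varepsilon_0/m^2$. Now regard the features as jurors who have finitely many possible observations and who all want a correct verdict. A system of ballots minimizing the average error is then an equilibrium, as McLennan [12] observed. The pdfs of Theorem 8 are step functions, so they belong to this setting. In the stated range, the table thus gives the worst-case jury size required in the best equilibrium of each voting rule.

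Two examples follow.

(a) *Binomial Distributions.* The losses already occur for binary features. Let $m=2r+1$ and $r\delta\le1/4$, and let $P(X_k=1)=\frac12+p\delta$ under character $p$, for $|p|\le r$. This is a single segment with $h=\delta$.

For approval, $G\le2n$, so Theorem 7(a) gives $n\ge cmL/\delta^2$. For plurality, $\sum_p|s_p|\le2n$, so Theorem 7(b) gives

$$2n\ge\sum_{p=1}^r(s_p-s_{p-r-1})\ge cm^3L/\delta^2.$$

For $\varepsilon\le\min(\varepsilon_0,1/m)$, the numbers of features needed by pairwise majority, approval and plurality are therefore in the proportion $1:m:m^3$, up to constant factors.

(b) *Normal Distributions.* Let a feature be normal with distinct means $\mu_i$ and a common variance. The sincere ballot ranks the characters by $|X-\mu_i|$. By symmetry $b=0$, so $E_i\xi_{ij}=\delta(i,j)$ for all pairs. This attains the limit in Theorem 3, and blind ballots are unnecessary.

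Without such symmetry, sincere voting may fail (compare [4]). For a binary feature with $P(X=1)$ equal to $0.1$ or $0.2$, the sincere ballot usually prefers the first character, whichever is true. The mixture of Theorem 3 ranks the true character first with probabilities about $0.525$ and $0.514$ respectively.

We have not determined whether the logarithmic loss in Theorem 6 is necessary, nor the order for the Borda count. For fixed $\varepsilon\le\varepsilon_0$ and growing $m$, the upper and lower bounds behind the table differ by a factor of order $\ln m$.

## REFERENCES

1 S AEENEH N ZLATANOV J YU
New bounds on the accuracy of majority voting for multi-class classification
arXiv 2309.09564 2023

2 D S AHN S OLIVEROS
Approval voting and scoring rules with common values
Jour Economic Theory 166 304 2016

3 N ALON
Voting paradoxes and digraphs realizations
Advances in Applied Math 29 126 2002

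4 D AUSTEN-SMITH J S BANKS
Information aggregation, rationality, and the Condorcet jury theorem
Amer Political Science Review 90 34 1996

5 P BARELLI S BHATTACHARYA L SIGA
Full information equivalence in large elections
Econometrica 90 2161 2022

6 J BRETAGNOLLE C HUBER
Estimation des densités: risque minimax
Zeitschrift für Wahrscheinlichkeitstheorie 47 119 1979

7 A Z BRODER
On the resemblance and containment of documents
Proc Compression and Complexity of Sequences 21 1997

8 I CARAGIANNIS A D PROCACCIA N SHAH
When do noisy votes reveal the truth?
ACM Trans Economics and Computation 4 article 15 2016

9 J T CHU J C CHUEH
Error probability in decision functions for character recognition
Jour Assn Comp Mach 14 273 1967

10 J KLEINBERG É TARDOS
Approximation algorithms for classification problems with pairwise relationships
Jour Assn Comp Mach 49 616 2002

11 C LIST R E GOODIN
Epistemic democracy: generalizing the Condorcet jury theorem
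Jour Political Philosophy 9 277 2001

12 A McLENNAN
Consequences of the Condorcet jury theorem for beneficial information aggregation by rational agents
Amer Political Science Review 92 413 1998

13 A PENSIA V JOG P-L LOH
Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities
IEEE Trans Information Theory 70 389 2024

14 L J SAVAGE
Elicitation of personal probabilities and expectations
Jour Amer Statistical Assn 66 783 1971

15 J N TSITSIKLIS
Decentralized detection by a large number of sensors
Math of Control Signals and Systems 1 167 1988
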